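# Stochastic Contraction without Bounds on the Derivatives of the Metric

Claude

*Autonomous unpublished manuscript*

**Abstract**—We prove a stochastic contraction theorem in which the metric satisfies only the deterministic contraction inequality. No bound on its derivatives and no small-noise condition are required. Their role is played by the rate $\kappa$ at which the system contracts volume. For nondegenerate noise, a system with contraction rate $\alpha$ obeys, up to a logarithmic term, the same deviation bounds as an Ornstein–Uhlenbeck process of dimension $\kappa/\alpha$. We obtain mean squared bounds at the full contraction rate, Gaussian tails with the optimal exponent, and tubes containing the whole trajectory. For additive noise of any rank, we obtain an almost sure steady-state bound with no logarithmic term. An example shows that the dependence on $\kappa$ is optimal up to a factor that tends to one with the dimension.

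**Index Terms**—Contraction theory, stochastic systems, incremental stability, concentration inequalities.

## I. Introduction

An autonomous system operating under random disturbances needs a guarantee on how far it can stray from its nominal motion. For nonlinear dynamics, such guarantees are often built from a state-dependent contraction metric $M(x,t)$. Itô's formula then produces derivatives of $M$, which are hard to control when $M$ is learned or computed numerically.

Tsukamoto, Chung, and Slotine [1, Thm. 1] assume that $M$ is bounded above and below, that each $M_{x_i}$ is Lipschitz with constant $L_m$, and that
$$\dot M+2\operatorname{sym}(Mf_x)+L_m(g_1^2+g_2^2)(\varepsilon+\tfrac12)I\preceq-2\alpha M. \tag{1}$$
Here $f$ is a globally Lipschitz drift, $g_1,g_2$ bound the noise acting on two trajectories, and $\varepsilon>0$. They conclude that the mean squared distance between the trajectories is exponentially bounded. The third term of (1) consumes part of the contraction rate and, for a given metric, limits the admissible noise.

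In this paper, we remove that term together with the Lipschitz condition on $M_{x_i}$, and we strengthen the conclusion to a Gaussian tail bound. Consider nondegenerate additive noise $G\,d\mathcal W$ with $G^TMG\preceq\sigma^2I$, and suppose $\operatorname{div}f\ge-\kappa$. Theorem 1 shows that at any given time, with probability at least $1-\delta$, the Riemannian distance to the noise-free trajectory is at most
$$\frac{\sigma}{\sqrt{2\alpha}}\left(\sqrt{\frac{\kappa}{\alpha}+n\Lambda}+\sqrt{2\log\frac1\delta}\right),$$
where $n$ is the state dimension and $\Lambda$ is an explicit logarithm. The drift need not be globally Lipschitz, even in the one-sided sense. The theorem also covers state-dependent noise. Singular noise is treated in Theorem 2 and Proposition 1, and optimality in Proposition 2.

The proof never differentiates the distance twice. One derivative is moved onto a probability density by integration by parts, and the resulting Fisher information is paid for by the contraction of volume.

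*Related Work:* Contraction analysis [2] was extended to Itô equations in [3] for state-independent metrics. State-dependent metrics were treated in [4], [5], [1], [6], under bounds on their derivatives and with a loss of rate. The preprint [7] states a bound with neither derivatives of the metric nor any substitute for them. Remark 2 shows that its estimate between a noisy and a noise-free trajectory fails in that generality.

Gaussian tails and tubes for contracting systems were obtained in [8], [9]. The metrics there may depend on time but not on the state. The recent works [10], [11] allow state-dependent metrics and study convergence of coupled trajectories to each other. Their conditions involve second derivatives or the curvature of the metric.

Our method comes from heat kernel theory. Controlling displacement by entropy is due to Nash [12], and exponentially weighted $L^q$ estimates with a time-dependent exponent are due to Davies [13]. Versions with drift include [14], [15], and Gaussian bounds centered on the deterministic flow over finite horizons are proved in [16]. The link between Fisher information and volume contraction appears in [17], [18]. What we add is the use of the contraction distance as the weight, with an exponent that makes the estimate uniform in time and sharp to leading order.

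## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean and induced norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the norm of $L^q(dx)$. Here $\|\cdot\|_\infty$ is the supremum over all points. We set $\operatorname{sym}A=(A+A^T)/2$. The divergence of a matrix is the vector of the divergences of its columns.

### A. System and Assumptions

Consider the Itô equation
$$dx=f(x,t)\,dt+G(x,t)\,d\mathcal W,\qquad x\in\mathbb R^n, \tag{2}$$
with $x(0)$ independent of the Wiener process $\mathcal W$. The functions $f$, $f_x$, and $G$ are continuous, and $G$ is locally Lipschitz in $x$, locally uniformly in $t$. We denote the columns of $G$ by $g_k$ and the explosion time by $\zeta$. The flow $\Phi_{s,t}$ of $\dot x=f(x,t)$ is assumed to exist for all $t\ge s\ge0$.

**Assumption 1.** There are $\alpha,m>0$ and a $C^1$ metric $M(x,t)\succeq mI$ such that, with $\dot M=M_t+\sum_if_iM_{x_i}$,
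$$\dot M+2\operatorname{sym}(Mf_x)\preceq-2\alpha M.$$

**Assumption 2.** There are $\sigma>0$ and $\kappa,\gamma\ge0$ such that, almost everywhere,
$$G^TMG\preceq\sigma^2I,\qquad -\operatorname{div}f+\tfrac12\sum_k\|\operatorname{sym}(g_k)_x\|_F^2\le\kappa,$$
$$2\|\operatorname{div}G\|\le\gamma,\qquad \|M^{1/2}\operatorname{div}(GG^T)\|\le\gamma\sigma.$$

**Assumption 3.** There is $g_0>0$ such that $GG^T\succeq g_0^2I$.

The hypotheses of [1] imply Assumptions 1 and 2, because there $f$ and $G$ are globally Lipschitz and $G$ and $M$ are bounded. For additive noise, we can take $\gamma=0$, and $\kappa$ only bounds $-\operatorname{tr}f_x$. Assumption 3 is not needed in Sec. IV-B.

Our bounds are expressed through
$$N=\frac\kappa\alpha,\qquad \beta=\gamma\sqrt{\frac2\alpha},\qquad \Gamma=\frac{\sigma}{g_0\sqrt m}\ge1,\qquad \ell(t)=\sigma\sqrt{\frac{1-e^{-2\alpha t}}{2\alpha}},$$
and $\ell_\infty=\sigma/\sqrt{2\alpha}$.

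### B. Contraction Distance and Entropy

Let $d_t$ be the Riemannian distance of $M(\cdot,t)$. Lemma 1 collects what we need from Assumption 1.

**Lemma 1.** We have $d_t(\Phi_{s,t}x,\Phi_{s,t}x')\le e^{-\alpha(t-s)}d_s(x,x')$. For any noise-free solution $\xi$, the function $D(x,t)=d_t(x,\xi(t))$ is locally Lipschitz, satisfies $D\ge\sqrt m\|x-\xi(t)\|$, and obeys, almost everywhere,
$$D_t+f\cdot\nabla D\le-\alpha D,\qquad \|M^{-1/2}\nabla D\|\le1. \tag{3}$$

*Proof:* By Assumption 1, the flow shrinks the length of every curve by the factor $e^{-\alpha(t-s)}$ [2]. The lower bound on $D$ follows from $M\succeq mI$. That bound also confines nearly minimizing curves to compact sets, on which $M$ and $M_t$ are bounded, so $D$ is locally Lipschitz. At a point of differentiability, differentiating the contraction estimate gives the first inequality in (3). The triangle inequality gives the second. ∎

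We also use the Euclidean logarithmic Sobolev inequality [19]. Every probability density $p$ with $\sqrt p\in H^1(\mathbb R^n)$ satisfies
$$\int p\log p\le\frac n2\log\left(\frac1{2\pi en}\int p\,\|\nabla\log p\|^2\right). \tag{4}$$

## III. A Weighted Estimate with Only First Derivatives

This section provides our replacement for Itô's formula. Fix $t>0$, and let $\varphi:[0,t]\to[0,\frac12)$ be of one of two types:

(i) $\varphi$ is a positive constant.

(ii) $\varphi$ is continuous, $\varphi(0)=0$, and $\varphi$ is $C^1$ with $\varphi'>0$ on $(0,t]$. In this case we impose Assumption 3 and fix a function $\lambda(s)>0$.

Let $\psi(x,s)$ be locally Lipschitz, let $U(x,s)$ be continuous, and let $\Theta(x,s)\ge\sigma\|M^{-1/2}\nabla\psi\|$. For $j\ge0$, define
$$\begin{aligned}Q(j)={}&\kappa\varphi+\tfrac12\Theta(\Theta+\gamma)+\tfrac12\big((1-2\varphi)\Theta+\gamma\varphi\big)j-\tfrac12\varphi(1-\varphi)j^2\\&+n\varphi'\left(\frac{j^2}{2\lambda^2}+\log\frac{\lambda}{eg_0\sqrt{2\pi n}}\right),\end{aligned} \tag{5}$$
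where the second line is omitted in case (i).

**Lemma 2.** Suppose that Assumption 2 holds, and that an integrable function $H(s)$ satisfies
$$U+\psi_s+f\cdot\nabla\psi+Q(j)\le H(s) \tag{6}$$
for almost every $(x,s)$ and all $j\ge0$. For an open set $O$, let
$$u_0(x)=E_x\Big[e^{\int_0^tU(x(s),s)ds}\,1_{\{t<\zeta,\ x(t)\in O\}}\Big].$$
Then
$$\|u_0e^{-\psi(\cdot,0)}\|_{1/\varphi(0)}\le e^{\int_0^tH}\,\|1_Oe^{-\psi(\cdot,t)}\|_{1/\varphi(t)}. \tag{7}$$

*Proof:* Fix an open ball $B$ and a nonzero $F\in C_c^\infty(B)$ with $0\le F\le1_O$. By monotone convergence, it suffices to treat the process killed on leaving $B$, with $F(x(t))$ in place of $1_O(x(t))$ in $u_0$.

*Step 1: Smooth coefficients.* Suppose first that $f$, $G$, and $U$ are smooth and that $a=GG^T\succ0$. Let $u$ solve
$$u_s+f\cdot\nabla u+\tfrac12\operatorname{tr}(au_{xx})+Uu=0,\qquad u(\cdot,t)=F,\qquad u|_{\partial B}=0.$$
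By classical parabolic theory [20], $u$ is smooth up to the boundary and positive in $B$ for $s<t$. By the Feynman–Kac formula, $u(\cdot,0)$ is the expectation to be bounded. Set
$$v=ue^{-\psi},\qquad p=\frac{v^{1/\varphi}}{\int_Bv^{1/\varphi}},\qquad Y(s)=\log\|v(\cdot,s)\|_{1/\varphi(s)}.$$
Since $1/\varphi>2$, the functions $p$, $\sqrt p$, and $p/u$ are Lipschitz in $x$ and vanish on $\partial B$. This justifies the integrations by parts below. The function $Y$ is locally Lipschitz on $(0,t]$ and continuous at $0$. Differentiation gives
$$\begin{aligned}-Y'={}&\varphi'\int p\log p+\int p\,(U+\psi_s+f\cdot\nabla\log u)\\&+\frac12\int\frac pu\operatorname{div}(a\nabla u)-\frac12\int p\,(\operatorname{div}a)\cdot\nabla\log u.\end{aligned} \tag{8}$$

Let $S=G^T\nabla\log p$ and $\Psi=G^T\nabla\psi$, so that $\|\Psi\|\le\Theta$. Since $\nabla\log u=\varphi\nabla\log p+\nabla\psi$, we have
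$$\int p\,f\cdot\nabla\log u=\int p\,(f\cdot\nabla\psi-\varphi\operatorname{div}f),$$
and
$$\begin{aligned}\int\frac pu\operatorname{div}(a\nabla u)&=-\int p\,\big((1-\varphi)S-\Psi\big)\cdot(\varphi S+\Psi)\\&\le\int p\,\big(\Theta^2+(1-2\varphi)\Theta\|S\|-\varphi(1-\varphi)\|S\|^2\big).\end{aligned}$$

The last term of (8), with its sign, equals $\frac\varphi2\int p\operatorname{div}\operatorname{div}a-\frac12\int p\,(\operatorname{div}a)\cdot\nabla\psi$. We use the identity
$$\operatorname{div}\operatorname{div}a=\sum_k\Big[2\operatorname{div}(g_k\operatorname{div}g_k)-(\operatorname{div}g_k)^2+\operatorname{tr}\big((g_k)_x^2\big)\Big].$$
Integrate its first term by parts, and note that $\operatorname{tr}(A^2)\le\|\operatorname{sym}A\|_F^2$ and $|(\operatorname{div}a)\cdot\nabla\psi|\le\gamma\Theta$. The last term of (8) is then at most
$$\frac12\int p\,\Big(\varphi\sum_k\|\operatorname{sym}(g_k)_x\|_F^2+\gamma\varphi\|S\|+\gamma\Theta\Big).$$

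In case (ii), combine (4) with $\|S\|\ge g_0\|\nabla\log p\|$ and $\log w\le w-1$ to get
$$\int p\log p\le n\int p\left(\frac{\|S\|^2}{2\lambda^2}+\log\frac{\lambda}{eg_0\sqrt{2\pi n}}\right).$$
Adding these estimates yields
$$-Y'\le\int p\,\big(U+\psi_s+f\cdot\nabla\psi+Q(\|S\|)\big)\le H.$$
Integration over $[0,t]$ gives (7).

*Step 2: Approximation.* Extend $f$, $G$, and $U$ as constants in time outside $[0,t]$, mollify them at scale $\epsilon$, and append the columns of $\epsilon I$ to $G$. The coefficients converge uniformly on $\bar B\times[0,t]$.

The bounds by $\kappa$ and on $\|\operatorname{div}G\|$ are preserved by Jensen's inequality. The remaining bounds are preserved up to $o(1)$. For $\operatorname{div}a$, this holds because $G$ and $M$ are uniformly continuous and $G_x$ is bounded near this compact set.

Multiplying $\psi$ by a constant $1-o(1)$ restores $\|\Psi\|\le\Theta$. Step 1 therefore applies with $H+o(1)(1+\varphi')$ in place of $H$.

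After cutting off the coefficients outside a larger ball, the approximating solutions converge in law to the original one. The functional $e^{\int U}F(x(t))1_{\{x([0,t])\subset B\}}$ is nonnegative and lower semicontinuous on path space. Fatou's lemma passes the estimate to the limit. ∎

## IV. Stochastic Contraction in an Arbitrary Contraction Metric

We measure the effect of the noise on $[s,t]$ by
$$\Delta(s,t)=d_t\big(x(t),\Phi_{s,t}x(s)\big).$$
Multiplying time by $2\alpha$ and $M$ by $2\alpha/\sigma^2$ leaves $N$, $\beta$, $\Gamma$, and $\Delta/\ell$ unchanged. When convenient, we may thus assume
$$\alpha=\tfrac12,\qquad\sigma=1,\qquad\kappa=\tfrac N2,\qquad\beta=2\gamma,\qquad\ell(s)^2=1-e^{-s}. \tag{9}$$

### A. Nondegenerate Noise

For $h\ge0$, define
$$R(h)=\sqrt{N+n\Lambda(h)}+\beta+\sqrt{2h},\qquad \Lambda(h)=2\log\left(13\,\Gamma\Big(1+\frac{N+\beta^2+h}{n}\Big)\right).$$

**Theorem 1.** Under Assumptions 1–3, solutions of (2) do not explode, and the following hold.

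(a) For all $t>0$ and $h\ge0$,
$$P\big(\Delta(0,t)>\ell(t)R(h)\big)\le e^{-h}. \tag{10}$$

(b) For all $T,\varepsilon>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\sup_{t\le T}\Delta(0,t)\le(1+9\varepsilon)\,\ell_\infty R\left(\log\frac{2\lceil2\alpha T/\varepsilon^2\rceil}{\delta}\right). \tag{11}$$

(c) Let $x_1,x_2$ solve (2) with diffusion matrices $G_1,G_2$ and arbitrarily correlated Wiener processes. Suppose that each $G_i$ either satisfies Assumptions 2 and 3, with associated functions $\ell_i,R_i$, or is zero, in which case its term below is omitted. Then
$$\sqrt{m\,E\|x_1(t)-x_2(t)\|^2}\le e^{-\alpha t}\sqrt{E\,d_0(x_1(0),x_2(0))^2}+\sum_{i=1}^2\ell_i(t)\big(R_i(0)+3\big). \tag{12}$$

*Proof:* By conditioning, we may take $x(0)$ deterministic. We first prove (10) with its event intersected with $\{t<\zeta\}$, using the normalization (9).

*Step 1: Choice of weight and exponent.* Fix $t,h>0$. Let $D$ be as in Lemma 1 with $\xi(s)=\Phi_{0,s}x(0)$. Write $\Lambda=\Lambda(h)$ and
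$$y=\sqrt{2h},\qquad\rho=\sqrt{N+n\Lambda},\qquad r=\rho+2\gamma+y=R(h),$$
$$b=2\rho+\gamma,\qquad J^2=(\rho+\gamma)^2+n.$$
We apply case (ii) of Lemma 2 with $U=0$ and
$$\Theta(s)=\frac{ye^{-(t-s)/2}}{\ell(t)},\qquad\psi=\Theta D,\qquad z=\frac{\Theta\ell}{b},\qquad\varphi=\frac z{1+2z},\qquad\lambda=\frac J\ell.$$
By (3), $\psi_s+f\cdot\nabla\psi\le0$. Direct computation gives
$$z'=\frac z{2\ell^2},\qquad(1-2\varphi)\Theta=\frac{\varphi b}\ell,\qquad\frac\varphi{1-\varphi}\le z,\qquad\varphi'\le\min\Big\{z',\frac\varphi{2\ell^2}\Big\}.$$
Since $\ell\le1$ and $1-\varphi\ge\frac12$, the terms of (5) that contain $j$ sum to at most
$$\frac{\varphi(\rho+\gamma)}\ell\,j-\frac{\varphi(1-\varphi)}2\Big(1-\frac n{J^2}\Big)j^2\le\frac{\varphi J^2}{2\ell^2(1-\varphi)}\le J^2z'.$$
Also, $\kappa\varphi\le Nz'$ and $\gamma\Theta/2\le\gamma bz'$. Thus (6) holds with
$$H=\frac{\Theta^2}2+(N+\gamma b+J^2)z'+n\varphi'\log\frac J{e\ell g_0\sqrt{2\pi n}}.$$

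We have $\int_0^t\Theta^2=y^2$ and $z(t)=y/b$. Since $\Theta$ is increasing,
$$\int_0^t\varphi'\log\frac{\ell(t)}{\ell(s)}\,ds\le\int_0^tz'\log\frac{z(t)}{z(s)}\,ds=z(t).$$
Consequently,
$$\int_0^tH\le\frac{y^2}2+\frac yb(N+\gamma b+J^2+n)+n\varphi(t)\log\frac J{e\ell(t)g_0\sqrt{2\pi n}}. \tag{13}$$

*Step 2: The terminal norm.* Let $O=\{D(\cdot,t)>r\ell(t)\}$ and $k=y/\varphi(t)\ge b$. The Euclidean unit ball has volume at most $(2\pi e/n)^{n/2}$, and $D\ge\sqrt m\|x-\xi\|$. Hence
$$\begin{aligned}\int_Oe^{-kD/\ell(t)}dx&\le e^{-kr}\int_0^\infty e^{-w}\operatorname{vol}\{D<\ell(t)(r+w/k)\}\,dw\\&\le e^{-kr}\left(\sqrt{\frac{2\pi e}{nm}}\;\ell(t)\Big(r+\frac nb\Big)\right)^n.\end{aligned}$$
The last step uses Minkowski's inequality and $(n!)^{1/n}\le n$.

Let $\pi_t=P(t<\zeta,\ x(t)\in O)$. Since $\psi(x(0),0)=0$, (7) and (13) give
$$\log\pi_t\le-yr+\frac{y^2}2+\frac yb(N+\gamma b+J^2+n)+n\varphi(t)\log\frac{\Gamma J(r+n/b)}{\sqrt e\,n}. \tag{14}$$

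*Step 3: Constants.* Since $\Lambda>5$, we have $n\le\rho^2/5$, and so $J(r+n/b)\le\sqrt e\,r^2$. Put $w=\Gamma(1+(N+\beta^2+h)/n)\ge1$. Then $\Lambda\le5.13+2(w-1)$ and $r^2\le4(\rho^2+\beta^2+h)$. It follows that
$$\frac{\Gamma r^2}n\le4w(\Lambda+w-1)\le21w^2\le e^{\Lambda-2}.$$
The last term of (14) is therefore at most $(y/b)\,n(\Lambda-2)$. Finally,
$$N+\gamma b+J^2+n+n(\Lambda-2)=\rho^2+(\rho+\gamma)^2+\gamma b\le b(\rho+2\gamma).$$
We conclude that $\log\pi_t\le-y^2/2=-h$.

*Step 4: Tubes and nonexplosion.* We return to the original units. By the Markov property, the estimate just proved applies to every $\Delta(s,t)$, with $\ell(t-s)$ in place of $\ell(t)$. Lemma 1 gives $\Delta(s,t')\le\Delta(s,t)+\Delta(t,t')$ for $s\le t\le t'$. The definition of $R$ gives
$$R(h+h')\le R(h)+2\sqrt{2h'}. \tag{15}$$

Let $T_0=\varepsilon^2/(2\alpha)$, $K=\lceil T/T_0\rceil$, and $h=\log(2K/\delta)$. Note that $R(h)\ge3$ and $\ell(2^{-i}T_0)\le\varepsilon\ell_\infty2^{-i/2}$. We require the following bounds whenever the right endpoint is less than $\zeta$:

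- $\Delta(0,kT_0)\le\ell_\infty R(h)$ for $0\le k<K$.
- $\Delta\big(2k\,2^{-i}T_0,(2k+1)2^{-i}T_0\big)\le\varepsilon\ell_\infty2^{-i/2}R(h+2i)$ for $i\ge1$ and $0\le k<2^{i-1}K$.

The probability that any of them fails is at most $Ke^{-h}(1+\sum_{i\ge1}2^{i-1}e^{-2i})\le\delta$.

A time in $[0,KT_0)$ that is a dyadic multiple of $T_0$ is reached from a grid point $kT_0$ using at most one interval of each level $i$. By (15),
$$\sum_{i\ge1}2^{-i/2}R(h+2i)\le2.42R(h)+18\le9R(h).$$
By continuity, with probability at least $1-\delta$, the bound in (11) holds for all $t\le T$ with $t<\zeta$. On this event the path is bounded, so $\zeta>T$. Letting $\delta\to0$ proves nonexplosion, and hence (a) and (b).

*Step 5: Two trajectories.* By (10) and (15), $\Delta(0,t)/\ell(t)$ is stochastically dominated by $R(0)+2\sqrt{2\mathcal E}$, where $\mathcal E$ is a standard exponential variable. Its root mean square is thus at most $R(0)+3$. With $\Delta_i$ denoting the deviation of $x_i$, Lemma 1 gives
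$$d_t(x_1(t),x_2(t))\le e^{-\alpha t}d_0(x_1(0),x_2(0))+\Delta_1(0,t)+\Delta_2(0,t).$$
Minkowski's inequality yields (12). ∎

**Remark 1.** Taking $T=2^k$ and $\delta=k^{-2}$ in (11), applying the Borel–Cantelli lemma, and letting $\varepsilon\to0$ gives
$$\limsup_{t\to\infty}\frac{\Delta(0,t)}{\sqrt{\log t}}\le\frac\sigma{\sqrt\alpha}\quad\text{almost surely}.$$
The largest excursions are thus bounded independently of $\kappa$, $\gamma$, and $\Gamma$.

### B. Noise of Arbitrary Rank

For the steady-state error, both the nondegeneracy assumption and the logarithm can be removed.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\xi$ be any noise-free solution. For Lebesgue-almost every $x(0)$, almost surely on $\{\zeta=\infty\}$,
$$\limsup_{T\to\infty}\frac1T\int_0^Td_t(x(t),\xi(t))^2\,dt\le\ell_\infty^2\big(\sqrt N+\beta\big)^2. \tag{16}$$
For additive noise, the right-hand side is $\sigma^2\kappa/(2\alpha^2)$. Under Assumption 3, (16) holds almost surely for every $x(0)$.

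*Proof:* Use (9), and fix rational numbers $c>0$ and $\varphi\in(0,\frac12)$. In case (i) of Lemma 2, take $\psi=\varphi cD^2$, $\Theta=2\varphi cD$, and $U=\varphi\Pi(D)$, where
$$\Pi(D)=(c-2\varphi c^2)D^2-\gamma cD-\frac{(2cD+\gamma)^2}{8(1-\varphi)}.$$
By (3), $\psi_s+f\cdot\nabla\psi\le-\varphi cD^2$. Maximizing (5) over $j$ shows that (6) holds with $H=\varphi N/2$.

Let $u_T(x)=E_x[e^{\int_0^TU}1_{\{T<\zeta\}}]$. Since $D\ge\sqrt m\|x-\xi\|$, (7) with $O=\mathbb R^n$ gives
$$\|u_Te^{-\psi(\cdot,0)}\|_{1/\varphi}\le Ce^{\varphi NT/2},$$
with $C$ independent of $T$. Hence $\sum_{T\in\mathbb N}T^{-2}e^{-\varphi NT/2}u_T(x)$ is finite for almost every $x$. For such $x$, almost surely on $\{\zeta=\infty\}$,
$$\limsup_{T\to\infty,\ T\in\mathbb N}\frac1T\int_0^T\Pi(D(x(s),s))\,ds\le\frac N2.$$
This holds for all rational $c$ and $\varphi$ simultaneously.

Let $A_T^2=\frac1T\int_0^TD^2ds$ and $A=\limsup A_T$. The value of $A$ is the same along integer and real $T$. The linear coefficient of $\Pi$ is nonpositive, so the average above is at least $\Pi(A_T)$ by the Cauchy–Schwarz inequality.

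Taking $c=1$ and $\varphi$ small shows that $A<\infty$. Letting $\varphi\to0$ then gives
$$cA^2-\gamma cA-\tfrac18(2cA+\gamma)^2\le\tfrac N2$$
for all rational $c>0$, and by continuity for all $c>0$. If $A>0$, put $\nu=cA$ and minimize over $\nu$ to obtain
$$A\le\frac{3\gamma}2+\inf_{\nu>0}\left(\frac\nu2+\frac{N+\gamma^2/4}{2\nu}\right)\le\sqrt N+2\gamma.$$

Under Assumption 3, Lemma 2 with the choices in Step 1 of the proof of Theorem 1 gives $P(x(1)\in O)\le C\operatorname{vol}(O)^{\varphi(1)}$ for every open $O$. Thus $x(1)$ has a density, and we apply the first assertion from time $1$. ∎

Singular noise also admits a Gaussian tail at fixed times if the drift is one-sided Lipschitz. The next statement covers the systems of [1, Thm. 1]. Its proof uses the classical inf-convolution [21].

**Proposition 1.** Let Assumption 1 hold, with $M\preceq\overline mI$, $\|G\|_F\le g$, and $\operatorname{sym}f_x\preceq\mu I$ for some $\mu\ge0$. Then, for all $t,h\ge0$,
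$$P\left(\Delta(0,t)>g\sqrt{\overline m}\,\Big(\frac{\sqrt{2(\mu+\alpha)}}\alpha+\sqrt{\frac h\alpha}\Big)\right)\le e^{-h}.$$

*Proof:* The bounds on $f_x$ and $G$ rule out explosion. Take $x(0)$ deterministic and $\xi(s)=\Phi_{0,s}x(0)$. For $\eta>0$, let
$$V(x,s)=\min_{x'}\Big\{D(x',s)+\frac{\|x-x'\|^2}{2\eta}\Big\}.$$
The function $D$ is $\sqrt{\overline m}$-Lipschitz in $x$. Hence $V$ is locally Lipschitz, $\|\nabla V\|^2\le\overline m$, and $D-\eta\overline m/2\le V\le D$. Moreover, $V_{xx}\preceq I/\eta$ in the sense of distributions, and every minimizer satisfies $\|x-x'\|^2\le\eta^2\overline m$.

Moving both $x$ and a minimizer along the flow gives, almost everywhere,
$$V_s+f\cdot\nabla V\le-\alpha V+(\mu+\alpha/2)\eta\overline m.$$
Mollification preserves the gradient and Hessian bounds, and it preserves this inequality up to a locally uniform $o(1)$.

Apply Itô's formula to the mollification of $V$ in $\exp(\theta e^{-\alpha(t-s)}V)$, where $\theta>0$, up to the exit time from a ball. Remove the mollification and then the ball by Fatou's lemma. Since $V(x(0),0)=0$, we get
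$$\log Ee^{\theta V(x(t),t)}\le\frac\theta\alpha\left((\mu+\alpha/2)\eta\overline m+\frac{g^2}{2\eta}\right)+\frac{\theta^2\overline mg^2}{4\alpha}.$$
The claim follows from Markov's inequality and $D\le V+\eta\overline m/2$, after optimizing $\theta$ and $\eta$. ∎

## V. Examples and Optimality

### A. A System beyond the Reach of Derivative Bounds

**Example 1.** Let $n=2$, $G=gI$, $w(x_2)=\int_0^{x_2}\sin(s^2)\,ds$, and $\omega\ne0$. Define
$$f_2=-\omega(x_1+w)-\alpha x_2,\qquad f_1=-\alpha(x_1+w)+\omega x_2-w'f_2.$$
In the coordinates $(x_1+w(x_2),x_2)$, the noise-free system is a rotation damped at rate $\alpha$. The pullback $M$ of the Euclidean metric therefore satisfies Assumption 1, and its eigenvalues lie in $[1/2.62,\,2.62]$.

Since $M_{x_2}$ is unbounded, the theorems of [1], [4]–[6] do not apply to this metric. Where $w''\ne0$, one entry of $f_x$ takes arbitrarily large values of both signs as $x_1$ varies, while the others stay fixed. Thus $f$ is not one-sided Lipschitz and contracts in no state-independent metric, which excludes [3], [8], [9].

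However, $\operatorname{div}f\equiv-2\alpha$, so we may take $N=2$, $\beta=0$, and $\Gamma=2.62$. For every noise level $g$ and every frequency $\omega$, Theorem 1 gives Gaussian tails and
$$E\|x(t)-\Phi_{0,t}x(0)\|^2\le186\,g^2/\alpha\quad\text{for all }t.$$
Theorem 2 bounds the long-run average of the same squared error by $7g^2/\alpha$.

### B. Optimality of the Constants

Take $f=-\alpha x$, $M=I$, and $G=\sigma I$. Then $N=n$, and $\Delta(0,t)/\ell(t)$ is the norm of a standard Gaussian vector. Equality holds in (16), and the coefficient of $\sqrt{2h}$ in (10) cannot be lowered.

Proposition 2 addresses the term $\sqrt N$. Let $c_n=E\|Z\|/\sqrt{n-1}$, where $Z$ is a standard Gaussian vector in $\mathbb R^{n-1}$. Then $c_n\ge\sqrt{2/\pi}$ and $c_n\to1$.

**Proposition 2.** For every $\eta\in(0,1)$, there is $\Gamma$ with the following property. For all $n\ge2$, $N\ge n$, and $\alpha>0$, some smooth, globally Lipschitz, autonomous system with $G=I$ satisfies Assumptions 1–3 with these constants and $\gamma=0$, and
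$$\liminf_{t\to\infty}E\Delta(0,t)\ge(1-\eta)\,c_n\,\ell_\infty\sqrt{N-1}\qquad\text{for }x(0)=0. \tag{17}$$

*Proof:* Write $x=(x_1,\bar x)$ with $\bar x\in\mathbb R^{n-1}$. Choose $b>0$ with $b/(1+b)>1-\eta$. For $\epsilon>0$, set
$$w(\bar x)=\sqrt{\|\bar x\|^2+\epsilon^2}-\epsilon,\qquad\nu=\alpha\frac{N-1}{n-1}\ge\alpha,$$
$$f=\big(-\alpha(x_1+bw)+b\nu\,\bar x\cdot\nabla w,\ -\nu\bar x\big).$$
Then $f(0)=0$ and $\operatorname{div}f=-\alpha N$.

With $y=x_1+bw(\bar x)$, the noise-free dynamics become $\dot y=-\alpha y$ and $\dot{\bar x}=-\nu\bar x$. Let $M$ be the pullback of the Euclidean metric under $x\mapsto(y,\bar x)$. The Jacobian of this map and its inverse have norm at most $1+b$. The assumptions thus hold with $\sigma=1+b$ and $\Gamma=(1+b)^2$, and $\Delta(0,t)\ge|y(t)|$.

Under the noise, $\bar x$ is an Ornstein–Uhlenbeck process with limiting law that of $\bar x_\infty=Z/\sqrt{2\nu}$. Taking expectations in the equation for $x_1$, which is linear in $x_1$, gives
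$$\lim_{t\to\infty}Ey(t)=\frac{b\nu}\alpha E\frac{\|\bar x_\infty\|^2}{\sqrt{\|\bar x_\infty\|^2+\epsilon^2}}.$$
As $\epsilon\to0$, this tends to
$$\frac{b\nu}\alpha\,c_n\sqrt{\frac{n-1}{2\nu}}=\frac b{1+b}\,c_n\,\ell_\infty\sqrt{N-1}.$$
A sufficiently small $\epsilon$ gives (17). ∎

As $N\to\infty$ with $n$ and $\Gamma$ fixed and $\beta=0$, Theorem 1 bounds $E\Delta(0,t)$ by $(1+o(1))\ell_\infty\sqrt N$. Its leading term is therefore optimal up to the factor $c_n$.

**Remark 2.** Theorem 2 and Remark 3.1 of [7] would give $E\Delta(0,t)^2\le n\ell_\infty^2$ for these systems, which contradicts (17) for large $N$. The proof of [7, Prop. 2] evaluates the metric along the unperturbed curve when it measures the perturbed one. Theorem 2 above gives a valid steady-state counterpart for additive noise, with $n$ replaced by $\kappa/\alpha$.

## VI. Discussion and Concluding Remarks

A deterministic contraction metric certifies stochastic incremental stability at any noise level and at its full rate, with no bound on its derivatives. The price is a lower bound on the divergence of the drift, which already follows from the standing assumptions of [1]. Proposition 2 shows that some such price is unavoidable. For analysis, it is therefore unnecessary to constrain the derivatives of a learned metric or to search over the parameter $\varepsilon$ in (1).

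The results have limits. Theorem 1 requires nondegenerate noise. For singular noise, we obtain the divergence bound only for time averages and almost every initial state, and the fixed-time bound uses a one-sided Lipschitz constant. We do not claim that the logarithmic term $n\Lambda$ is optimal. Our constants also depend on different data from those of [1], so when (1) holds with a nearly constant metric and a very stiff drift, the bound of [1] can be numerically smaller. Finally, we have treated contraction of the closed-loop vector field and have not revisited the state-dependent coefficient designs of [1].
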